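# Blur Preference versus Local Recovery in Blind Deconvolution: A Morse–Bott Obstruction and a Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Pauwels and Weiss analyzed joint Maximum A Posteriori (MAP) estimation under two hypotheses on the image potential. A Morse–Bott structure, with identifiability conditions, makes the ground truth a stable local minimizer. A preference for blurred images makes the no-blur solution a global one. We determine how far the two can be combined.

For every connected real-analytic family of operators that approaches the identity, they are incompatible. At a Morse–Bott minimizer of a blur-preferring potential, the joint Hessian has at least as many null directions as there are blur parameters.

We then find, up to constants, the least violation of the preference that recovery requires. The setting is periodic convolution, with dissipative blur families that are analytic near the identity and images with no vanishing Fourier coefficient. Suppose the potential has a bounded Lipschitz Hessian and the image minimizes it on a ball of small radius $r$. A small joint curvature $\mu$ then costs a violation of order $\mu^3$ if $m=1$, and $\mu^2\min(\mu,r)^{2m-1}$ if $2\le m<\infty$. The integer $m$ is computed from the logarithm of the transfer function. In the same setting, a $\mathcal C^2$ potential can combine exact preference with nondegenerate recovery if and only if $m\ge2$. This fails for Gaussian blur. It holds generically for motion, defocus and Airy blurs, for which we construct smooth examples in which the sharp image is a degenerate saddle.

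## 1. Introduction

In a blind inverse problem, one observes a noisy version of $\bar y=A(\bar\theta)\bar x$. Both the image $\bar x\in\mathbb R^N$ and the parameter $\bar\theta\in\mathbb R^P$ of the linear operator are unknown. With Gaussian noise, a flat prior on the parameter and an image prior proportional to $e^{-q}$, the MAP estimator minimizes

$$L(x,\theta;y)=\frac1{2\sigma^2}\|A(\theta)x-y\|^2+q(x).\tag{1.1}$$

Write $\bar A=A(\bar\theta)$, $\bar J=\partial_\theta(A(\theta)\bar x)|_{\bar\theta}$ and $D=\nabla^2q(\bar x)$. The ground truth is a critical point of $L(\cdot,\cdot;\bar y)$ exactly when $\nabla q(\bar x)=0$. Since the residual vanishes there, the joint Hessian $\bar H$ satisfies

$$\langle\bar H(u,v),(u,v)\rangle=\sigma^{-2}\|\bar Au+\bar Jv\|^2+\langle Du,u\rangle.\tag{1.2}$$

In deconvolution, many potentials favor the no-blur solution $A(\theta)=\mathrm{Id}$. This was shown for sparse priors in [2, 3] and for total variation in [4]; see [5] for experiments in which the sharp solution wins. Diffusion models also tend to give blurred images a higher likelihood [1, 6]. Recent remedies change the initialization [7] or penalize the blur parameter [8].

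The closest work is that of Nguyen, Pauwels and Weiss [1]. Call $\bar x$ a *Morse–Bott minimizer* of $q\in\mathcal C^2$ if the critical set of $q$ near $\bar x$ is a smooth submanifold $\mathcal M\ni\bar x$, with $D\succeq0$ and $\ker D=T_{\bar x}\mathcal M$. They prove two results.

- At such a point, $\bar H\succ0$ if and only if $(u,v)\mapsto\bar Au+\bar Jv$ is injective on $T_{\bar x}\mathcal M\times\mathbb R^P$, a requirement they split into three conditions. The resulting local minimizer is a $\mathcal C^1$ function of the data [1, Theorem 3.4 and Corollary 3.5].
- Suppose the blur family contains the identity and
$$q(A(\theta)x)\le q(x)\quad\text{for all }x,\theta.\tag{1.3}$$
Then a no-blur pair is a global minimizer [1, Lemma 4.1].

They argue from experiments that both phenomena can occur in one landscape, while noting that learned potentials are not monotone near their local pits [1, Remarks 4.2 and 4.3]. To our knowledge, the compatibility of the two sets of hypotheses has not been studied.

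**Contributions.** We ask: *how much can a potential prefer blur and still make the ground truth a nondegenerate local minimizer?*

- We prove a *Morse–Bott obstruction*. For connected analytic families approaching the identity, (1.3) makes the recovery conditions of [1] fail at every parameter (Theorem 3.1).
- For the convolution families of Section 2, we identify the *flat directions* that the preference forces at critical points and at local minimizers (Theorem 3.2).
- For the same families and full-spectrum images, we give a *lower bound on the violation* of the preference, with examples matching it up to constants (Theorem 4.1). This is the main result.
- In that setting, we give an *exact criterion for coexistence* with $\mathcal C^2$ potentials, and construct smooth examples whenever it holds (Theorem 5.1 and Corollary 5.2).

The proofs are in Appendix A and adapt several classical ideas. Differentiating a monotonicity inequality is standard for Schur-convex and group-monotone functions [9]. Lemma A.1 is a commutative form of Krener's accessibility argument [10], with the scaling of ball–box estimates [11]. The lower bound uses the argument behind Glaeser's inequality [12].

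## 2. Blur Families and the Ambiguity Order

Except in Theorem 3.1, images are real arrays on $\mathbb Z_n^2$, with $n\ge4$ and $N=n^2$. An image has *full spectrum* if its unitary Fourier transform $\hat x$ has no zero. Almost every image has this property.

**Definition 2.1 (Blur family).** Let $\Omega\subset[0,\infty)^Q$ be compact and contain a cube $[0,\tau_0]^Q$ with $\tau_0>0$. Write $|t|=\sum_lt_l$. A *blur family* is a continuous map $K$ from $\Omega$ to real convolution operators, with symbols $k_t$, such that:

1. $K(0)=\mathrm{Id}$, and near $0$ the map $K$ is the restriction of a real-analytic map;
2. $K$ is dissipative: $\max_\xi|k_t(\xi)|\le1$ and $\min_\xi|k_t(\xi)|^2\le1-c|t|$ for some $c>0$.

The *defect* of a potential is
$$\operatorname{def}(q)=\sup_{x\in\mathbb R^N,\ t\in\Omega}\big[q(K(t)x)-q(x)\big]\ge0 .$$
We say that $q$ *prefers* $K$ if its defect is zero.

Near the origin, expand $\Lambda(t)=\log K(t)=\sum_{|\alpha|\ge1}t^\alpha B_\alpha$, and set
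$$V_j(x)=\operatorname{span}\{B_\alpha x:1\le|\alpha|\le j\},\qquad V_0(x)=\{0\},\qquad V_\infty(x)=\bigcup_jV_j(x).$$
We omit the argument when it is $\bar x$.

**Definition 2.2 (Ambiguity order).** Let the forward model $A$ be $\mathcal C^2$ near $\bar\theta$, with $\bar J$ injective. The *ambiguity order* $m$ is the least $j\ge1$ such that $\bar Au+\bar Jv=0$ has a nonzero solution in $V_j\times\mathbb R^P$. If there is none, $m=\infty$.

These assumptions on $A$ are in force whenever $m$ appears. If $\bar J$ is not injective, no potential gives $\bar H\succ0$. The forward model may differ from $K$, although the main case is that they describe the same operators.

**Examples.** We represent the four one-parameter blurs studied in [1] by symbols $\phi(\theta\varrho(\xi))$. Here $0\le\theta\le\theta_{\max}$ and $\xi\in\mathbb Z^2\cap(-n/2,n/2]^2$.

| Family | $\phi(s)$ | $\varrho(\xi)$ | $t$ |
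|---|---|---|---|
| Gaussian | $e^{-s^2}$ | $\lVert\xi\rVert$ | $\theta^2$ |
| Motion | $\sin(s)/s$ | $\lvert\xi_1\rvert$ | $\theta^2$ |
| Defocus | $2J_1(s)/s$ | $\lVert\xi\rVert$ | $\theta^2$ |
| Airy | $\frac4\pi\int_{\min(s,1)}^1\sqrt{1-u^2}\,du$ | $\lVert\xi\rVert$ | $\theta$ |

For Airy blur we take $\theta_{\max}\le1/\sqrt2$, so that the two lowest nonzero radii lie below the cutoff. Let $R\ge2$ be the number of distinct nonzero values of $\varrho$.

For $b\ge1$, let $S_b$ be the image of $\{-b,\dots,b\}^2$ in $\mathbb Z_n^2$. The *simplex* on $S_b$ consists of the probability kernels $h$ supported there. The *centered simplex* consists of those whose largest entry is at the origin, with coordinates $t=(h_l)_{l\ne0}$. Centering removes the pure shifts, which are not dissipative.

**Proposition 2.3 (Orders of the standard families).** *The four families above and the centered simplices are blur families. Let $\bar x$ have full spectrum, and in items 1 and 2 let the forward model be the family itself.*

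1. *For Gaussian blur, $\dim V_\infty=1$ and $m=1$ at every $\bar\theta>0$.*
2. *For motion, defocus and Airy blurs, $\dim V_j=\min(j,R)$. For all but finitely many $\bar\theta\in(0,\theta_{\max})$, we have $m=R$ for motion and defocus, and $2\le m\le R$ for Airy.*
3. *For the centered simplex on $S_{b'}$, $\dim V_\infty=N-1$. Let the forward model be the simplex on $S_b$, at a kernel $\bar h$ that is positive on $S_b$. Then $m>j$ if $2(jb'+b)<n$, and $m\le j$ if $2jb'+1\ge n$.*

Thus for $b'=b$, the order is roughly the ratio of the image width to the kernel width.

## 3. The Morse–Bott Obstruction

### 3.1. General operator families

The first result needs neither convolution structure nor an assumption on the spectrum.

**Theorem 3.1 (Incompatibility).** *Let $\Theta\subset\mathbb R^P$ be open and connected. Let $A:\Theta\to\mathbb R^{N\times N}$ be real-analytic, with $\mathrm{Id}$ in the closure of $A(\Theta)$. Let $\bar x$ be a Morse–Bott minimizer of $q\in\mathcal C^2$. Assume that $q(A(\theta)x)\le q(x)$ whenever $x$ is near $\bar x$ and $A(\theta)$ is near $\mathrm{Id}$. Then for every $\bar\theta\in\Theta$:*

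1. *$\dim\ker\bar H\ge P$;*
2. *if $\bar A$ is invertible, then $L(A(\theta)^{-1}\bar y,\theta;\bar y)=L(\bar x,\bar\theta;\bar y)$ for all $\theta$ near $\bar\theta$.*

The preference is assumed only for arbitrarily weak blurs, while the conclusion holds for blurs of any size. The theorem covers Gaussian, motion and defocus blurs, the interior of the simplex, and analytic spatially varying blurs that approach the identity. For these families, the two results of [1] recalled above never apply together.

### 3.2. Forced flat directions

For blur families, the obstruction holds at every local minimizer, Morse–Bott or not.

**Theorem 3.2 (Flat directions).** *Let $q\in\mathcal C^2$ prefer a blur family $K$.*

1. *If $\nabla q(\bar x)=0$, then $V_1\subset\ker D$.*
2. *If $\bar x$ is a local minimizer of $q$, then $V_\infty\subset\ker D$. In particular, $\bar H$ is singular whenever $m<\infty$.*

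*If $\bar x$ has full spectrum, each inclusion is an equality for some smooth potential preferring $K$. In item 2, that potential can be chosen so that $\bar x$ is a Morse–Bott minimizer.*

**Corollary 3.3 (Analytic potentials).** *Let $q$ be real-analytic and tend to $+\infty$ at infinity. If $q$ prefers the Gaussian, defocus, Airy or a centered simplex family, then every local minimizer of $q$ is a constant image.*

This applies to exact diffusion potentials $-\log(p_0*\mathcal N(0,s^2\mathrm{Id}))$, which are real-analytic and tend to infinity.

**Remark 3.4 (Dimension of the image manifold).** Take $n=64$. The numbers $j^2$ and $j^2+1$ with $1\le j\le32$ are distinct, so $R\ge64$ for defocus and Airy blurs. Exact preference therefore forces at least $64$ flat directions at a full-spectrum local minimizer. Preference for the $3\times3$ simplex forces $4095$. The same bounds hold for color images with one full-spectrum channel, because the inclusions use only analyticity and commutativity. For comparison, the dimensions estimated in [1, Figure 4] are $36$ and $16$.

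## 4. The Price of a Recovery Basin

A learned potential will satisfy (1.3) only approximately, so we now quantify the obstruction. Call $q\in\mathcal C^2(\mathbb R^N)$ *$(\mu,r)$-admissible* if:

- $\|\nabla^2q\|\le1$ and $\nabla^2q$ is $1$-Lipschitz;
- $\nabla q(\bar x)=0$, $D\succeq0$, and $q(x)\ge q(\bar x)$ for $\|x-\bar x\|\le r$;
- $\bar H\succeq\mu\,\mathrm{Id}$.

Other fixed bounds in the first item would only change the constants. The value $r=0$ corresponds to an arbitrary second-order critical point. Let $\varepsilon^*(\mu,r)$ be the infimum of $\operatorname{def}(q)$ over the admissible potentials.

**Theorem 4.1 (Sharp trade-off).** *Fix a blur family, a full-spectrum image $\bar x$, a forward model of ambiguity order $m$ at $\bar\theta$, and $\sigma>0$. There are $\mu_0,r_0>0$ such that for $0<\mu\le\mu_0$ and $0\le r\le r_0$,*
$$\varepsilon^*(\mu,r)\asymp\begin{cases}\mu^3&\text{if }m=1,\\[2pt] \mu^2\min(\mu,r)^{2m-1}&\text{if }2\le m<\infty,\\[2pt] 0&\text{if }m=\infty.\end{cases}$$
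*Here $\asymp$ denotes two-sided bounds with positive constants independent of $\mu$ and $r$. The upper bounds are attained by potentials with $e^{-q}$ integrable. For $r>0$, these can be chosen so that $\bar x$ is a Morse–Bott minimizer.*

**Interpretation.** Let $m<\infty$ and fix $r\in(0,r_0]$. As the allowed defect $\varepsilon$ tends to zero, the best achievable curvature is of order
$$\mu\asymp\varepsilon^{1/(2m+1)}.$$
The exponent is $1/3$ for Gaussian blur, and generically $1/(2R+1)$ for motion and defocus. The obstruction is therefore much more sensitive to small violations for the latter two.

Now fix $\mu$ and let $r$ tend to zero. The price stays positive if $m=1$ and vanishes if $m\ge2$. Section 5 studies this limit.

**Remark 4.2 (A dimension-free bound for Gaussian blur).** The constants in Theorem 4.1 depend on the fixed data, including $n$. For Gaussian blur parameterized by $t$, the familiar semigroup ambiguity gives an explicit bound for any observation $y$.

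Let $(x,t)$ be a critical point of $L(\cdot,\cdot;y)$ with Hessian at least $\mu\,\mathrm{Id}$. Suppose the Hessian is $L_H$-Lipschitz on the ball of radius $r\le t$ around it. The path $s\mapsto(K(s)x,t-s)$ keeps the data term constant and reaches the boundary of that ball. Taylor's formula then gives
$$\operatorname{def}(q)\ge\mu r^2/2-L_Hr^3/6.$$
If $r=2\mu/L_H$ is allowed, the right side equals $\frac23\mu^3/L_H^2$.

## 5. Coexistence at Degenerate Saddles

The landscape described in [1], with a stable sharp solution and a better no-blur one, can be realized with zero defect. When $m<\infty$, Theorem 3.2 shows that the sharp image cannot then be a local minimizer of a $\mathcal C^2$ potential. It can still be a second-order critical point.

**Theorem 5.1 (Prescribed critical manifolds).** *Let $K$ be a blur family. Let $\mathcal M$ be a compact smooth submanifold without boundary, possibly finite, made of full-spectrum images of equal norm. Assume that $\mathcal F_p=T_p\mathcal M+V_1(p)$ has constant dimension, which is automatic if $Q=1$ or $\mathcal M$ is finite. Then there is $q\in\mathcal C^\infty$, with $e^{-q}$ integrable, such that:*

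1. *$q(K(t)x)\le q(x)$ for all $x$ and $t$, strictly whenever $\|K(t)x\|<\|x\|$;*
2. *in a neighborhood of $\mathcal M$, the critical set of $q$ is $\mathcal M$;*
3. *for $p\in\mathcal M$, the Hessian $\nabla^2q(p)$ is the orthogonal projector onto $\mathcal F_p^\perp$.*

*If $\mathcal M$ is invariant under pixel shifts, so is $q$.*

For a one-parameter family, this potential misses the Morse–Bott property by exactly one flat direction. Its Hessian on $\mathcal M$ is positive semidefinite with a spectral gap, so the spectrum alone does not distinguish it from a Morse–Bott potential.

**Corollary 5.2 (Exact criterion).** *Let $K$ be a blur family and let $\bar x$ have full spectrum. There is a $\mathcal C^2$ potential preferring $K$ for which $(\bar x,\bar\theta)$ is a critical point of $L(\cdot,\cdot;\bar y)$ with $\bar H\succ0$ if and only if $m\ge2$. In particular:*

1. *for Gaussian blur, no such potential exists;*
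2. *for each of the motion, defocus and Airy families, one smooth potential works for all but finitely many $\bar\theta$;*
3. *if $n>6b$, one smooth potential prefers the whole simplex on $S_b$ and works for every kernel positive on $S_b$.*

In items 2 and 3, the implicit function theorem gives the stability conclusions of [1, Corollary 3.5]. The no-blur pair is strictly better than the truth, since $q(\bar y)<q(\bar x)$.

Finally, the $\mathcal C^2$ assumption in the criterion cannot be weakened to a Lipschitz gradient. The example uses the convex hull of an orbit, as for atomic norms [14].

**Proposition 5.3 (Regularity threshold).** *Let $\bar x$ have full spectrum. Let the forward model be the simplex on $S_b$, with $2b+1<n$, at a kernel $\bar h$ positive on $S_b$. Consider potentials that satisfy $q(h\star x)\le q(x)$ for every $x$ and every probability kernel $h$ on $\mathbb Z_n^2$. No such $\mathcal C^2$ potential gives $L(\cdot,\cdot;\bar y)$ quadratic growth at $(\bar x,\bar h)$. Some such convex potential with Lipschitz gradient does.*

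## 6. Conclusion

For connected analytic families approaching the identity, exact blur preference excludes nondegenerate recovery at Morse–Bott minimizers. For the convolution families considered here, one integer determines the order of the necessary violation, and also whether a degenerate saddle can avoid it.

The results concern the joint MAP landscape and do not limit marginalized estimators. The extremal potentials are constructed by hand, and we do not claim that trained networks resemble them. Theorem 3.2 does suggest a test that costs one Hessian-vector product. Exact preference for Gaussian or defocus blur requires $\nabla^2q(\bar x)\Delta\bar x=0$ at every critical point, where $\Delta$ is the spectral Laplacian. The dependence on $n$ of the constants in Theorem 4.1 remains open.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that depend only on the fixed data and may change from line to line. We write $\mathbf e_l$ for the coordinate vectors of $\mathbb R^Q$.

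### A.1. Three lemmas

The first lemma describes what a bounded number of weak blurs can reach. Let $\mathfrak g_j=\operatorname{span}\{B_\alpha:1\le|\alpha|\le j\}$, $\mathfrak g=\bigcup_j\mathfrak g_j$ and $k=\dim\mathfrak g$. We use the Frobenius norm on $\mathfrak g$. Put
$$\mathcal Z_\tau=\{\Lambda(t^1)+\dots+\Lambda(t^k):t^i\in[0,\tau]^Q\}.$$
Each $Z\in\mathcal Z_\tau$ has $\|Z\|\le C\tau$. Since convolutions commute, $\exp Z=K(t^1)\cdots K(t^k)$.

**Lemma A.1 (Reachable box).** *There is $c_1>0$ with the following property. For all small $\tau>0$, there is $Z_\tau$ such that $Z_\tau+\tau^jB\in\mathcal Z_\tau$ for all $j\ge1$ and all $B\in\mathfrak g_j$ with $\|B\|\le c_1$.*

*Proof.* Let $\pi_j$ be the orthogonal projector onto $\mathfrak g_j\cap\mathfrak g_{j-1}^\perp$. Only finitely many of these are nonzero. Let $\mathcal D_\tau=\sum_j\tau^j\pi_j$. Since $\pi_jB_\alpha=0$ for $|\alpha|<j$,
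$$\Lambda_\tau(t):=\mathcal D_\tau^{-1}\Lambda(\tau t)=\sum_j\sum_{|\alpha|\ge j}\tau^{|\alpha|-j}t^\alpha\pi_jB_\alpha .$$
As $\tau\to0$, this converges in $\mathcal C^1([0,1]^Q)$ to the polynomial $\Lambda_0(t)=\sum_\alpha t^\alpha\pi_{|\alpha|}B_\alpha$, whose coefficients span $\mathfrak g$.

A linear form that annihilates all first derivatives of $\Lambda_0$ on $(0,1)^Q$ annihilates these coefficients, so it is zero. Hence $\mathfrak g$ has a basis $\partial_{l_i}\Lambda_0(a^i)$, $1\le i\le k$, with $a^i\in(0,1)^Q$.

For $s$ near $0$ in $\mathbb R^k$, set $\Sigma_\tau(s)=\sum_i\Lambda_\tau(a^i+s_i\mathbf e_{l_i})$. The differential $d\Sigma_0(0)$ is invertible. On a fixed small ball, $\|\mathrm{Id}-d\Sigma_0(0)^{-1}d\Sigma_\tau\|\le1/2$ for all small $\tau$. By the contraction principle, the image of $\Sigma_\tau$ contains a closed ball of fixed radius $c_1$ around $\Sigma_\tau(0)$.

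Take $Z_\tau=\mathcal D_\tau\Sigma_\tau(0)$. The claim follows because $\|\mathcal D_\tau^{-1}\tau^jB\|\le\|B\|$ for $B\in\mathfrak g_j$ and $\tau\le1$. ∎

The second lemma extends local examples to $\mathbb R^N$ without increasing their defect. Let $\mathcal M$ be a compact smooth submanifold without boundary, made of full-spectrum images of norm $\rho$. Set
$$d(x)=\operatorname{dist}(x,\mathcal M),\qquad U_s=\{d<s\},\qquad E(x)=\|x\|^2-\rho^2.$$
Fix $r_1$ so small that, on $U_{r_1}$, the Fourier coefficients are bounded away from zero, and $d^2$ and the nearest-point map are smooth with bounded derivatives.

A *step* is a pair $x$, $x'=K(t)x$. Its energy loss is $\delta=E(x)-E(x')\ge0$. There is $C_0$ such that
$$|t|\le C_0\delta\quad\text{and}\quad\|x-x'\|\le C_0\delta\qquad\text{if $x$ or $x'$ lies in }U_{r_1}.\tag{A.1}$$
To see this, note that $|\hat x|\ge|\hat x'|$, so in either case $|\hat x|$ is bounded below. Then $\delta=\sum_\xi(1-|k_t|^2)|\hat x|^2\ge c|t|$. Moreover, $\|x\|^2\le C+\delta$ and $\|K(t)-\mathrm{Id}\|\le\min(C|t|,2)$. Hence $\|x-x'\|\le C\min(\delta,1)\sqrt{C+\delta}\le C\delta$.

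**Lemma A.2 (Extension).** *Fix $0<r_2\le r_1/3$. There are a constant $C_1$ and smooth functions $\chi,\psi$, depending on $x$ only through $d$ and $E$, with the following properties.*

1. *We have $\chi=1$ and $\psi=0$ near $\mathcal M$, and $\chi=0$ outside $U_{2r_2}$. The function $\psi-2\|x\|^2$ is constant outside a compact set.*
2. *Let $q_0\in\mathcal C^1(U_{3r_2})$ satisfy $|q_0|,\|\nabla q_0\|\le\Gamma$ with $\Gamma>0$, and let $\varepsilon\ge0$. If $q_0(x')\le q_0(x)+\varepsilon$ for all steps with both ends in $U_{r_2}$, then $q=\chi q_0+C_1\Gamma\psi$ has defect at most $\varepsilon$.*
3. *If moreover $q_0(x')<q_0(x)$ for all such steps with $\delta>0$, then $q(x')<q(x)$ for every step with $\delta>0$.*

*Proof.* Let $\chi$ be a smooth function of $d$ equal to $1$ on $U_{r_2}$ and $0$ outside $U_{2r_2}$. Let $\beta$ be a smooth function of $d$ equal to $0$ near $\mathcal M$ and to $3\gamma$ outside $U_{r_2}$. Choose $\gamma>0$ so small that $\beta$ is $1/(2C_0)$-Lipschitz. By (A.1), both $E+\beta$ and $E-\beta$ decrease by at least $\delta/2$ along every step.

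Let $\Psi$ be smooth, odd and nondecreasing, with $\Psi=0$ on $[-\gamma,\gamma]$ and $\Psi'=1$ outside $[-2\gamma,2\gamma]$. Set
$$\psi=\Psi(E+\beta)+\Psi(E-\beta).$$
Item 1 holds, and $\psi$ never increases along a step. This settles items 2 and 3 for steps with both ends in $U_{r_2}$.

For any other step, $\beta=3\gamma$ at one end. One of $E\pm\beta$ therefore has modulus at least $3\gamma$ there, and so
$$\psi(x)-\psi(x')\ge\min(\delta/2,\gamma).$$
The function $\chi q_0$ is bounded, Lipschitz and supported in $U_{r_1}$. By (A.1), it changes by at most $C\Gamma\min(\delta,1)$. For large $C_1$ we obtain $q(x')\le q(x)$, strictly if $\delta>0$. ∎

The last lemma is a two-dimensional model of the extremal potential. For $0<\nu\le1/2$ and $\ell\ge0$, define
$$G(a,w)=(a+w)_+^3+(a-w)_+^3-2a_+^3,\qquad\varphi(E)=12E_+^3-12(-E-\ell)_+^3,$$
$$F(E,w)=G(E+\nu,w)+\varphi(E).$$
Convexity of $a\mapsto a_+^3$ gives $G\ge0$, so $F\ge0$ where $E\ge-\ell$. For $a\ge|w|$ we have $G=6aw^2$. Thus $F$ and $\nabla F$ vanish at the origin, where the Hessian is $\operatorname{diag}(0,12\nu)$. The Hessian of $F$ is Lipschitz, uniformly in $\nu$ and $\ell$.

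**Lemma A.3 (Model potential).** *Let $m\ge1$, $0\le\delta\le1$ and $|\omega|\le\delta^m/(2m)$. Then for all real $E$ and $w$,*
$$F(E-\delta,w+\omega)-F(E,w)\le6\nu^2(2\nu)^{2m-1}.$$
*If $m\ge2$, the left side is also at most $6\nu^2(4\ell)^{2m-1}$.*

*Proof.* We first show that for $0\le\kappa\le1/2$,
$$-\partial_aG+\kappa|\partial_wG|\le6\kappa^2a_+^2.$$
By symmetry, take $w\ge0$.

- If $a\ge w$, the left side is $-6w^2+12\kappa aw\le6\kappa^2a^2$.
- If $|a|\le w$, then $\partial_wG=3(a+w)^2$ and $\partial_aG=3(a+w)^2-6a_+^2\ge\frac32(a+w)^2$. The left side is nonpositive.
- If $a\le-w$, both derivatives vanish.

Assume $\delta>0$ and put $a=E+\nu$. The path $s\mapsto(a-s,\,w+\omega(s/\delta)^m)$, $0\le s\le\delta$, has slope at most $s^{m-1}/2$ in modulus. The increase $I$ of $G$ along it therefore satisfies
$$I\le\frac32\int_0^\delta s^{2m-2}(a-s)_+^2\,ds .$$
We must bound $I-[\varphi(E)-\varphi(E-\delta)]$, and the bracket is nonnegative.

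If $a>2\nu$, then $a<2E$, and
$$I\le\tfrac32a^2\min(\delta,a)\le12E^2\min(\delta,E)\le\varphi(E)-\varphi(E-\delta).$$

If $a\le2\nu$, then $I\le\frac{6\nu^2}{2m-1}\min(\delta,2\nu)^{2m-1}$. This proves the first bound, and the second when $\delta\le4\ell$.

There remains the case $a\le2\nu$, $m\ge2$ and $\delta>4\ell$. Here $I\le2\nu^2\delta^3\le\delta^3/2$, whereas
$$\varphi(E)-\varphi(E-\delta)=36\int_{E-\delta}^E\operatorname{dist}(s,[-\ell,0])^2\,ds\ge3(\delta-\ell)^3\ge\delta^3.$$
The first inequality holds because the integral is smallest when the interval is centered at $-\ell/2$. ∎

### A.2. Proof of Proposition 2.3

For the one-parameter families, $|\phi(s)|<1$ when $s>0$, and $\varrho$ takes the value $1$. Also $1-\phi(\theta)^2\sim ct$ near $0$. Dissipativity follows by compactness. For a centered simplex, the mean of $|k_t|^2$ is $\sum_lh_l^2\le h_0=1-|t|$.

**Gaussian blur.** Here $\Lambda(t)=tB_1$ and $\bar J=2\bar\theta\,\bar AB_1\bar x\ne0$, which gives item 1.

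**Motion, defocus and Airy blurs.** We first check that every nonconstant Taylor coefficient of $\log\phi$ in the variable $t$ is nonzero. For motion and defocus, this follows from the classical products $\phi(s)=\prod_i(1-s^2/s_i^2)$ with real $s_i$. For Airy, $\phi=1-\frac4\pi g$, where $g(s)=s+\cdots$ has rational coefficients. The coefficient of $s^j$ in $\log\phi$ is then a rational polynomial of degree $j$ in $4/\pi$. It is nonzero because $\pi$ is transcendental.

So $B_j$ has symbol proportional to $\varrho^{2j}$, or to $\varrho^j$ for Airy. Vandermonde's determinant gives $\dim V_j=\min(j,R)$. Thus $V_R$ consists of the images of $\bar x$ under all real multipliers that are functions of $\varrho$ and vanish at $\varrho=0$. The map $(u,v)\mapsto\bar Au+\bar Jv$ sends $V_R\times\mathbb R$ into $V_R$, so $m\le R$. The assumptions of Definition 2.2 exclude only finitely many $\bar\theta$.

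For motion and defocus, let $\lambda$ be a linear form on $V_R$ with kernel $V_{R-1}$. The function $\lambda(A(\theta)^{-1}A'(\theta)\bar x)$ extends meromorphically to $\mathbb C$. Its leading term at $0$ is $2R\,\theta^{2R-1}\lambda(B_R\bar x)$, which is not identically zero. It therefore has finitely many zeros in $[0,\theta_{\max}]$. Outside these zeros and the finitely many points where $A$ is singular, $m=R$.

For Airy, $m=1$ would make the vectors $(\phi,\phi')$ at $\bar\theta$ and at $\sqrt2\,\bar\theta$ proportional. This is impossible, because
$$-\frac{\phi(s)}{\phi'(s)}=\int_0^{1-s}\Big(1-\frac{2su+u^2}{1-s^2}\Big)^{1/2}du$$
is strictly decreasing on $(0,1)$.

**Simplex.** Let $\mathsf T_l$ denote the shifts, so that $K(t)=\mathrm{Id}+\sum_lt_l(\mathsf T_l-\mathrm{Id})$. Then $B_\alpha$ is a nonzero multiple of $\prod_l(\mathsf T_l-\mathrm{Id})^{\alpha_l}$. Hence $V_j$ consists of the images $w\star\bar x$, where $w$ has zero sum and is supported in $S_{jb'}$. Also $\bar Jv=v\star\bar x$, where $v$ has zero sum and is supported in $S_b$.

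If $2jb'+1\ge n$, then $V_j$ is the space of zero-mean images. It contains $\bar AV_j+\operatorname{Im}\bar J$, so $m\le j$.

If $2(jb'+b)<n$, the equation $\bar h\star w=-v$ has no wrap-around and is an identity between Laurent polynomials. Extreme exponents in each variable add under multiplication, and those of $\bar h$ are $\pm b$. So $w$ is supported at the origin. As its sum is zero, $w=0$ and $v=0$. ∎

### A.3. Proof of Theorem 3.1

We use the standard quadratic growth property of Morse–Bott minimizers; see [13]. Near $\bar x$, the potential is constant on $\mathcal M$ and its Hessian is uniformly positive in the normal directions. Taylor's formula at the nearest point of $\mathcal M$ gives $q(x)\ge q(\bar x)+c\operatorname{dist}(x,\mathcal M)^2$. Thus $\{q\le q(\bar x)\}$ coincides with $\mathcal M$ near $\bar x$.

Let $\Phi(x,\theta)=A(\theta)x$ on $\mathcal M\times\Theta$. By the preference, there are a neighborhood $\mathcal M'$ of $\bar x$ in $\mathcal M$ and a nonempty open set $\Theta'\subset\Theta$ with $\Phi(\mathcal M'\times\Theta')\subset\mathcal M$. On $\mathcal M'\times\Theta'$, we therefore have
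$$\operatorname{rank}d\Phi\le\dim\mathcal M.$$
For fixed $x\in\mathcal M'$, the minors of $d\Phi(x,\theta)$ are analytic in $\theta$. The rank bound thus holds on all of $\mathcal M'\times\Theta$. Hence $\ker d\Phi(\bar x,\bar\theta)\subset T_{\bar x}\mathcal M\times\mathbb R^P$ has dimension at least $P$. Since $\bar H\succeq0$, (1.2) places this space in $\ker\bar H$.

If $\bar A$ is invertible, the rank equals $\dim\mathcal M$ near $(\bar x,\bar\theta)$. By the constant rank theorem, $\Phi^{-1}(\bar y)$ is locally a manifold of dimension $P$. Its tangent space $\{(-\bar A^{-1}\bar Jv,v)\}$ projects isomorphically onto $\mathbb R^P$, so the manifold projects onto a neighborhood of $\bar\theta$. Thus $A(\theta)^{-1}\bar y\in\mathcal M'$ for $\theta$ near $\bar\theta$, which gives item 2. ∎

### A.4. Proof of Theorem 3.2 and Corollary 3.3

**Critical points.** Differentiating the preference at $t=0$ gives $\langle\nabla q(x),B_{\mathbf e_l}x\rangle\le0$ for all $x$. This $\mathcal C^1$ function vanishes at $\bar x$, so it is maximal there. Its gradient at $\bar x$, namely $DB_{\mathbf e_l}\bar x$, is therefore zero.

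**Local minimizers.** Let $B\in\mathfrak g_j$ with $\|B\|\le c_1$. Put $x_0=\exp(Z_\tau)\bar x$ and $x_1=\exp(Z_\tau+\tau^jB)\bar x$. Both points are within $C\tau$ of $\bar x$, and $x_1-x_0=\tau^j(B\bar x+O(\tau))$. Hence
$$\nabla q(x_1)-\nabla q(x_0)=\tau^j\big(DB\bar x+o(1)\big)\qquad(\tau\to0).\tag{A.2}$$
By Lemma A.1 and the preference, $q(x_i)\le q(\bar x)$. For small $\tau$, both points are then local minimizers, and the left side vanishes. So $DB\bar x=0$. The statement about $\bar H$ follows from (1.2).

**Equality.** For item 1, apply Theorem 5.1 with $\mathcal M=\{\bar x\}$; its proof is independent of this section. For item 2, define a real local chart $z$ by
$$\widehat{z(x)}=\hat{\bar x}\,\log(\hat x/\hat{\bar x}),$$
using the principal logarithm. Then $z(\bar x)=0$ and $dz(\bar x)=\mathrm{Id}$. Take $\mathcal M=\{\bar x\}$ and $r_2$ small. Steps within $U_{r_2}$ have $\delta\le Cr_2\le1$, and $t$ is small by (A.1). They therefore satisfy
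$$z(x')=z(x)+\Lambda(t)\bar x.\tag{A.3}$$
Let $\Pi$ be the orthogonal projector onto $V_\infty^\perp$. The function $q_0=\frac12\|\Pi z\|^2$ is constant along these steps. Its critical manifold is $z^{-1}(V_\infty)$, and its Hessian at $\bar x$ is $\Pi$. Lemma A.2 extends it with zero defect.

**Analytic potentials.** By Lemma A.1, the analytic function $Z\mapsto q(\exp(Z)\bar x)$ is constant on a nonempty open subset of $\mathfrak g$, hence on $\mathfrak g$. For small $t$, the sequence $(K(t)^{-i}\bar x)_{i\ge1}$ thus lies in a level set of $q$ and is bounded. So $\hat{\bar x}(\xi)=0$ wherever $|k_t(\xi)|<1$. In each listed family, some small $t$ satisfies this inequality for all $\xi\ne0$. ∎

### A.5. Proof of Theorem 4.1

**Lower bound.** Let $m<\infty$, and let $q$ be admissible with finite defect $\varepsilon$. Fix a nonzero solution $(B\bar x,v)$ of $\bar Au+\bar Jv=0$, with $B\in\mathfrak g_m$ and $\|B\|\le c_1$. By (1.2),
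$$\mu\le C\|DB\bar x\|.$$

Let $\tau$ be small, $Z\in\mathcal Z_\tau$ and $W=\exp Z$. Then $\|W-\mathrm{Id}\|\le C\tau$ and $\|W\bar x-\bar x\|\le C_2\tau$ for a fixed $C_2$. Define
$$\eta=\max_{\|x-\bar x\|\le C_2\tau}\big(q(\bar x)-q(x)\big).$$
Since $D\succeq0$ and the Hessian is Lipschitz, $\eta\le C\tau^3$. If $C_2\tau\le r$, then $\eta=0$.

Because $W$ is a product of $k$ blurs, the function
$$g(x)=q(x)+k\varepsilon-q(Wx)$$
is nonnegative. It satisfies $g(\bar x)\le k\varepsilon+\eta$ and $\nabla g(\bar x)=-W^T\nabla q(W\bar x)$. On the unit ball around $\bar x$,
$$\|\nabla^2g(x)\|=\|\nabla^2q(x)-W^T\nabla^2q(Wx)W\|\le C\tau .$$
Moving a distance $s\in(0,1]$ from $\bar x$ against the gradient gives
$$0\le k\varepsilon+\eta-s\|\nabla g(\bar x)\|+C\tau s^2.$$
Therefore
$$\|\nabla q(W\bar x)\|\le C\Big(\frac{\varepsilon+\eta}s+\tau s\Big).$$

Apply this at both points of (A.2), with $j=m$. For admissible potentials, the term $o(1)$ there is uniformly $O(\tau)$. We obtain
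$$\mu\le C\Big(\tau+s\tau^{1-m}+\frac{\varepsilon+\eta}{s\tau^m}\Big).\tag{A.4}$$

If $m=1$, take $s=\tau$ and use $\eta\le C\tau^3$. Then $\mu\le C(\tau+\varepsilon\tau^{-2})$. Choosing $\tau=c\mu$ with $c$ small yields $\varepsilon\ge c\mu^3$.

If $m\ge2$ and $r>0$, take $\tau=c\min(\mu,r)$ and $s=c\mu\tau^{m-1}$ with $c$ small. Then $\eta=0$, and the first two terms of (A.4) contribute at most $\mu/2$. Hence
$$\varepsilon\ge c\mu s\tau^m\ge c\mu^2\min(\mu,r)^{2m-1}.$$
In the remaining cases, the claimed lower bound is zero.

**Matching examples for $m<\infty$.** Take $\mathcal M=\{\bar x\}$, with $r_2$ and $z$ as in (A.3). Let $(n_i)$ be an orthonormal basis of $V_{m-1}^\perp$, and let $\Pi$ be the orthogonal projector onto that space. Set $w_i=\kappa\langle n_i,z\rangle$.

The Taylor coefficients of $\langle n_i,\Lambda(t)\bar x\rangle$ vanish below order $m$. By (A.1) and (A.3), a small fixed $\kappa>0$ therefore ensures
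$$|w_i(x')-w_i(x)|\le C\kappa|t|^m\le\delta^m/(2m)$$
for all steps within $U_{r_2}$.

Let $0<\nu\le1/2$, $r\le1$ and $\ell=2\|\bar x\|r$. Put $\epsilon=\nu^3$ if $m=1$, and $\epsilon=\nu^2\min(\nu,r)^{2m-1}$ otherwise. Define
$$q_0(x)=\sum_iF\big(E(x),w_i(x)\big)+\epsilon\|x-\bar x\|^2.$$
By Lemma A.3, $q_0$ increases by at most $C\epsilon$ along steps within $U_{r_2}$. We have $E\ge-\ell$ when $\|x-\bar x\|\le r$, so $q_0\ge0=q_0(\bar x)$ at all such points of its domain. Also
$$\nabla q_0(\bar x)=0,\qquad\nabla^2q_0(\bar x)=12\nu\kappa^2\Pi+2\epsilon\,\mathrm{Id}.$$

On $U_{3r_2}$, the $\mathcal C^2$ norm of $q_0$ and the Lipschitz constant of its Hessian are bounded independently of $\nu$ and $r$. Extend $q_0$ by Lemma A.2 with a fixed $\Gamma$. Then multiply by a fixed $c_2>0$ so that both global Hessian bounds are at most $1$. The resulting potential $q$ grows quadratically and has defect at most $C\epsilon$. It equals $c_2q_0$ on a fixed closed ball around $\bar x$, whose radius we take as $r_0\le1$.

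By the definition of $m$, the quadratic form $\|\bar Au+\bar Jv\|^2+\|\Pi u\|^2$ is positive definite. So (1.2) gives $\bar H\succeq c_3\nu\,\mathrm{Id}$. Choose $\nu=\mu/c_3$, which is allowed for $\mu\le c_3/2$. Then $q$ is admissible and has the stated defect. If $r>0$, then $D\succ0$, so $\bar x$ is a Morse–Bott minimizer.

**The case $m=\infty$.** Take the potential of zero defect built from (A.3) in Section A.4, multiplied by a small constant. It has $\ker D=V_\infty$, so $\bar H\succ0$. It is admissible for all small $\mu$ and $r$. ∎

### A.6. Proof of Theorem 5.1 and Corollary 5.2

If $\mathcal M$ is finite, then $\dim\mathcal F_p=\dim\mathfrak g_1$, because $p$ has full spectrum. If $Q=1$, then (A.1) gives $\langle B_1p,p\rangle<0$, while $T_p\mathcal M\perp p$. So $\dim\mathcal F_p=\dim\mathcal M+1$. In general, the constant dimension makes the orthogonal projector $\Pi_p$ onto $\mathcal F_p^\perp$ smooth in $p$.

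Let $p(x)$ be the nearest point of $\mathcal M$, and let $\kappa=1/(2C_0)$. On $U_{r_1}$, define the smooth functions
$$f(x)=\tfrac12\|\Pi_{p(x)}(x-p(x))\|^2,\qquad\zeta=(E+\kappa d)^3+(E-\kappa d)^3=2E^3+6\kappa^2Ed^2.$$
At $p\in\mathcal M$, we have $\nabla f(p)=0$ and $\nabla^2f(p)=\Pi_p$. The first and second derivatives of $\zeta$ vanish there.

Consider a step within $U_{r_2}$, and write $p=p(x)$ and $d=d(x)$. Since $\delta\le Cr_2$, we may take $r_2$ so small that $d+C_0\delta<r_1$.

**The decrease of $\zeta$.** By (A.1), each of $E\pm\kappa d$ decreases by at least $\delta/2$. For real $a$ and $s\ge0$,
$$a^3-(a-s)^3=s(3a^2-3as+s^2)\ge s(a^2+s^2)/6.$$
Adding the two resulting inequalities gives
$$\zeta(x)-\zeta(x')\ge c\,\delta(d^2+\delta^2).$$

**The variation of $f$.** We have
$$x'-x=\sum_lt_lB_{\mathbf e_l}p+O\big(\delta(d+\delta)\big),$$
and $\Pi_p$ annihilates the sum. For $y$ on the segment $[x,x']$, we have $\|y-p\|\le d+C_0\delta$ and $\nabla f(y)=\Pi_p(y-p)+O((d+\delta)^2)$. Integrating along the segment gives
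$$|f(x')-f(x)|\le C\delta(d^2+\delta^2).$$

**The potential.** For large $\lambda$, the function $q_0=f+\lambda\zeta$ satisfies
$$q_0(x)-q_0(x')\ge\delta(d^2+\delta^2).$$
Lemma A.2 extends it to a smooth potential of quadratic growth that satisfies items 1 and 3.

If $x\in U_{r_2}\setminus\mathcal M$, the last inequality and (A.1) give $q_0(x)-q_0(K(s\mathbf e_1)x)\ge sd^2/C_0$ for small $s>0$. So $\nabla q_0(x)\ne0$, which proves item 2.

If $\mathcal M$ is shift-invariant, then so are $d$, $E$ and $f$, because shifts commute with the $B_\alpha$. Hence so is $q$.

**The corollary.** If $m=1$, Theorem 3.2(1) and (1.2) exclude $\bar H\succ0$. If $m\ge2$, Theorem 5.1 with $\mathcal M=\{\bar x\}$ gives $D\succeq0$ and $\ker D=V_1$, so $\bar H\succ0$. This potential does not depend on $\bar\theta$, and Proposition 2.3 gives items 1 and 2.

For item 3, let $\mathcal M$ be the set of shifts of $\bar x$, and let $K$ be the centered simplex on $S_{2b}$. Every probability kernel on $S_b$ is a shift of a member of this family. The shift-invariant potential of Theorem 5.1 therefore prefers all of them. Proposition 2.3(3), with $j=1$ and $b'=2b$, gives $m\ge2$. ∎

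### A.7. Proof of Proposition 5.3

The centered simplex on all of $\mathbb Z_n^2$ has $m=1$ by Proposition 2.3(3). For a $\mathcal C^2$ potential, quadratic growth implies criticality and $\bar H\succ0$, which Corollary 5.2 excludes.

Now let $\mathcal P$ be the convex hull of the shifts of $\bar x$, and let $q=\frac12\operatorname{dist}(\cdot,\mathcal P)^2$. This potential is convex and shift-invariant, and has a Lipschitz gradient. By Jensen's inequality, it prefers every probability kernel.

Suppose quadratic growth fails. Then there are points $(x_i,h_i)$ at distance $s_i\downarrow0$ from $(\bar x,\bar h)$ with $L(x_i,h_i;\bar y)=o(s_i^2)$. Along a subsequence, $(x_i-\bar x,h_i-\bar h)/s_i$ converges to some $(u,v)\ne0$, with $v$ supported in $S_b$.

Since $\operatorname{dist}(x_i,\mathcal P)=o(s_i)$, the vector $u$ lies in the closed polyhedral cone generated by $\mathcal P-\bar x$. So $u=w\star\bar x$, where $w$ has zero sum and $w_l\ge0$ for $l\ne0$. The data term and the full spectrum give $\bar h\star w=-v$.

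Suppose $w_l>0$ for some $l\ne0$. As $2b+1<n$, there is $j\in S_b$ with $j+l\notin S_b$. The entry $w_0$ does not contribute to $(\bar h\star w)_{j+l}$, so
$$(\bar h\star w)_{j+l}\ge\bar h_jw_l>0.$$
This contradicts the support of $v$. Hence $w=0$, and so $(u,v)=0$, a contradiction. ∎
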